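# Sample complexity of Occam's razor for Turing machines, circuits and neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum description length (MDL) principle learns a function with an $\ell$-bit description from $O(\ell)$ samples. This is only an upper bound, so it cannot tell which of two models learns faster. We determine the number of samples that MDL actually needs, for Turing machines, Boolean circuits, and finite-precision recurrent and convolutional networks. On every Boolean function, the distribution-free sample complexity equals the *randomized* description length of the function, up to a constant factor and an explicit additive term.

It follows that the shortest-program rule needs as many samples as a pure differentially private learner. We also show that the invariance theorem of Kolmogorov complexity fails for sample complexity. Pinon, Jungers and Delvenne left open whether the sample efficiency gain of circuits over Turing machines is bounded. On $n$-bit inputs it is $\Omega(\log n)$. A single threshold neuron gains a factor $\Theta(n)$, the most that any computable learner can gain in the distribution-free sense.

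## 1 Introduction

The ideal form of Occam's razor returns the shortest program consistent with the data. Its reputation rests on two facts. Short descriptions are learned from few samples, and a universal machine describes everything as concisely as any other model, up to a constant. Together they suggest that no model can learn from substantially fewer samples.

Pinon, Jungers and Delvenne (2021), cited below as PJD, made this comparison precise through the ratio of the sample complexities of two MDL learners. They proved lower bounds on the gains of Turing machines over circuits. For their upper bounds, they replaced one of the two sample complexities by its description-length guarantee. They asked whether this substitution can be removed, and what happens for recurrent and convolutional networks.

Both questions call for the true sample complexity of MDL on a given function. We obtain it by joining two lines of research.

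**Occam's razor and its converses.** The description-length guarantee is due to Blumer et al. (1987) and was sharpened by Li, Tromp and Vitányi (2003). The converses of Schapire (1990) and Board and Pitt (1992) turn a learner for a class into a compressing algorithm, with polynomial losses. VC-dimension arguments show that the guarantee is tight for the hardest function of each length. None of these results determines what MDL needs on a specified function.

The closest work is that of Manoj and Srebro (2023), extended to threshold networks by Harel et al. (2024). They bound the error of a shortest interpolator by starting from a good approximate hypothesis and memorizing its mistakes cheaply. Our upper bound uses their idea.

**Representations, privacy and information.** Beimel, Kasiviswanathan and Nissim (2010) studied small sets of hypotheses that approximate every member of a class under every distribution. Beimel, Nissim and Stemmer (2013) used such sets to characterize private learning, and Feldman and Xiao (2015) identified their size with one-way communication complexity. Our randomized description length is a version of this notion for one function and one model. Bassily et al. (2018) and Livni and Moran (2020) showed, using thresholds, that information-based generalization bounds can be much weaker than VC bounds. We show that the shortest-program rule itself suffers such a loss.

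**Objectives and formal choices.** We keep the framework of PJD and count samples, leaving aside the cost of finding the shortest hypothesis. Our main result is a two-sided bound for every target function. Both sides come from cheap memorization. It lets MDL repair a short approximate hypothesis, so the target never has to be described exactly. It also lets MDL fit a small dataset with a hypothesis too short to be accurate.

**Outline.** Section 2 fixes the learning problem and the models. Section 3 defines the gains and the randomized description length. Section 4 states the characterization and derives the comparisons between models. The proofs are in the appendices.

## 2 Background

### 2.1 The learning problem

Let $\mathcal B=\{0,1\}$ and let $H^n$ be the set of functions $\mathcal B^n\to\mathcal B$, with $n\ge4$. Logarithms are in base 2. A learning problem is a target $f\in H^n$ together with a distribution $P$ on $\mathcal B^n$. A dataset consists of independent pairs $(x,f(x))$ with $x\sim P$. The error of $g$ is $\Pr_{x\sim P}[g(x)\ne f(x)]$.

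**Definition 1.** For a learning algorithm $\mathcal A$, let $m^{\epsilon,\delta}_{\mathcal A}(f,P)$ be the least $m\ge1$ such that, for every dataset size $m'\ge m$, the output has error at most $\epsilon$ with probability at least $1-\delta$. The *distribution-free sample complexity* of $\mathcal A$ on $f$ is
$$M^{\epsilon,\delta}_{\mathcal A}(f)=\sup_P\, m^{\epsilon,\delta}_{\mathcal A}(f,P).$$

When the superscripts are omitted, $\epsilon$ and $\delta$ are fixed in $(0,1/4]$. Hidden constants may depend on the accuracy and confidence parameters and on the learners. They never depend on $n$, $f$ or $P$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\log n$.

### 2.2 Interpreters

An interpreter is a partial computable map $\varphi(h,x)$ from a binary code $h$ and an input $x$ to $\mathcal B$. At input-size $n$ we consider only codes for which $\varphi(h,\cdot)$ is defined on all of $\mathcal B^n$. We write $|f|_\varphi$ for the length of a shortest code of $f$.

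- **Universal Turing machine $\mathcal U$.** It satisfies the invariance theorem: $|f|_{\mathcal U}\le|f|_\varphi+O(1)$ for every interpreter $\varphi$. We impose no time limit. The version limited to $O(n^c)$ steps, as defined by PJD, is $\mathcal U^c$.
- **Boolean circuits $\mathcal C$.** The nodes are input variables and AND, OR and NOT gates of fan-in at most two. The code length is $\Theta(s\log(sn))$ for $s$ nodes, and is strictly increasing in $s$.
- **Recurrent networks $\mathrm{RNN}$.** One circuit, the cell, maps a binary state and the next input bit to a new state and an output bit. The state starts at zero and the last output is the answer. A cell with $s$ nodes, its inputs included, takes $\Theta(s\log(2s))$ bits.
- **Convolutional networks $\mathrm{CNN}$.** Each node of a circuit carries a bit sequence indexed by $\mathbb Z$. The input node carries $x$ padded with zeros. Every other node either applies one gate at all positions or shifts a sequence by $\pm2^j$, with $0\le j\le\log n$. This models dilated convolutions. The answer is position 0 of the last node, and $s$ nodes take $\Theta(s\log(s\log n))$ bits.
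- **Threshold networks $\mathcal T$.** A code lists $k$ threshold neurons. Each has a bias and one weight per input bit and per earlier neuron, all written as signed integers of $n+k$ bits. The last neuron gives the answer.

As in PJD, Boolean gates stand for operations on numbers of fixed precision. Only in $\mathcal T$ does the precision grow with $n$.

### 2.3 The MDL principle

The rule $\mathit{MDL}^\varphi$ returns the function of a shortest code consistent with the dataset, with ties broken lexicographically. It fails if there is no such code. We write $m_\varphi$ and $M_\varphi$ for its sample complexities.

Two classical facts are used. First, the union bound gives
$$\Pr[\text{some code of length}\le L\text{ and error}>\epsilon\text{ fits }m\text{ samples}]\le2^{L+1-\epsilon m}.\tag{1}$$
Hence $M_\varphi(f)=O(|f|_\varphi+1)$. Second, a rule that always returns a consistent function from a fixed class of VC-dimension $D\ge1$ containing the target needs $O(D)$ samples (Blumer et al., 1989).

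## 3 Sample efficiency gains and randomized descriptions

**Definition 2.** With suprema over the $f\in H^n$ such that $|f|_\varphi\le n^d$, the *gain* and the *distribution-free gain* of $\varphi$ over $\psi$ are
$$G^d_{\varphi\to\psi}(\epsilon',\epsilon,\delta,n)=\sup_{f,P}\frac{m^{\epsilon,\delta}_\psi(f,P)}{m^{\epsilon',\delta}_\varphi(f,P)},\qquad \Gamma^d_{\varphi\to\psi}(n)=\sup_f\frac{M_\psi(f)}{M_\varphi(f)}.$$

The gain of PJD is $G$ with $\epsilon'=\epsilon$. Taking $\epsilon'<\epsilon$ requires the favored learner to be more accurate as well. Their auxiliary quantity $\tilde G^d_{\varphi\to\psi}$ equals, up to constant factors, $\sup_f M_\psi(f)/(|f|_\varphi+1)$. Thus $\tilde G=O(\Gamma)$, and $\Gamma\le G$ when $\epsilon'=\epsilon$.

**Definition 3.** Let $R^\gamma_\varphi(f)$ be the least $\ell$ for which some distribution $\mu$ on codes of length at most $\ell$ satisfies
$$\Pr_{h\sim\mu}[\varphi(h,x)\ne f(x)]\le\gamma\quad\text{for every }x\in\mathcal B^n.$$
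The *randomized description length* of $f$ is $R_\varphi(f)=R^{1/3}_\varphi(f)$.

Let $|f|_\varphi^{\gamma,P}$ be the length of a shortest code with error at most $\gamma$ under $P$. The minimax theorem, applied to the finite game between codes of length at most $\ell$ and inputs, gives
$$R^\gamma_\varphi(f)=\max_P|f|^{\gamma,P}_\varphi.\tag{2}$$

Our characterization applies to any model that can combine hypotheses and memorize labels.

**Definition 4.** An interpreter $\varphi$ is *regular with overhead* $\omega=\omega(n)\ge1$ if there is a constant $K\ge1$ such that, for all $n$:

- **(R1)** If $g_1,\dots,g_r\in H^n$ have length at most $\ell$, then their majority and their parity have length at most $Kr(\ell+r)$.
- **(R2)** For all disjoint $A,B\subseteq\mathcal B^n$, some function equal to 1 on $A$ and 0 on $B$ has length at most $K(\sqrt{|A||B|}+\omega)$.

**Proposition 5.** *The following interpreters are regular.*

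| Interpreter | $\mathcal U$ | $\mathcal C$ | RNN | CNN |
|---|---|---|---|---|
| Overhead | $\log n$ | $n\log n$ | $\log n\log\log n$ | $\log^4n$ |

## 4 Main results: the sample complexity of MDL and the comparison of models

### 4.1 Sample complexity is randomized description length

**Theorem 6.** *Let $\varphi$ be regular with overhead $\omega$. There is a constant $C$ such that, for all $n$, all $f\in H^n$ and all $\epsilon,\delta\in(0,1/4]$,*
$$\frac{R_\varphi(f)-C\omega}{C\epsilon}\ \le\ M^{\epsilon,\delta}_\varphi(f)\ \le\ \frac C\epsilon\left[\Big(R_\varphi(f)+\log\frac1\epsilon\Big)\log\frac1\epsilon+\omega+\log\frac1\delta\right].$$
*In particular, for fixed $\epsilon$ and $\delta$,*
$$M_\varphi(f)+\omega=\Theta\big(R_\varphi(f)+\omega\big).$$

So $R_\varphi(f)$ plays for one function the role that the VC-dimension plays for a class. The proof uses only consistency and upper bounds on the length of the output. The theorem therefore also holds for any rule that returns a consistent code within a constant factor of the shortest. For circuits the additive term cannot be reduced (Appendix A.1).

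The invariance theorem gives $R_{\mathcal U}\le R_\varphi+O(1)$. For every regular $\varphi$ and every $f$ we deduce
$$M_{\mathcal U}(f)=O\big(M_\varphi(f)+\omega+\log n\big).$$
Beyond its overhead, a regular model never beats the universal machine by more than a constant factor. Sections 4.4 and 4.5 show what happens outside this statement.

### 4.2 The shortest program needs as many samples as a private learner

For $F\subseteq H^n$, let $\mathrm{Priv}(F)$ be the least sample size of a $1$-differentially private $(1/4,1/4)$-PAC learner for $F$. Let $\mathrm{CC}^\to(F)$ be the randomized one-way communication complexity of computing $f(x)$ when the sender holds $f\in F$ and the receiver holds $x$.

**Theorem 7.** *Let the nonempty classes $F_n\subseteq H^n$ be computable from $n$. Then*
$$\max_{f\in F_n}M_{\mathcal U}(f)+\log n=\Theta\big(\mathrm{Priv}(F_n)+\log n\big)=\Theta\big(\mathrm{CC}^\to(F_n)+\log n\big).$$

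The rule $\mathit{MDL}^{\mathcal U}$ is deterministic and is not told the class. Yet every upper or lower bound for pure private learning transfers to it, up to the logarithmic term.

### 4.3 Description length does not predict the gains over recurrent networks

Minimal recurrent networks have been trained on formal languages by Lan et al. (2022). Theorem 6 ties the data they need to randomized streaming algorithms. Consider three functions, with $n$ a multiple of 4:

- $\mathrm{COPY}$ tests whether the two halves of the input are equal.
- $\mathrm{DYCK}$ tests whether a word over two kinds of brackets is well formed, with two bits per letter.
- $\mathrm{DISJ}$ tests whether the two halves encode disjoint sets.

**Theorem 8.** *All three functions have $|f|_{\mathrm{RNN}}=\Theta(n\log n)$ and $M_{\mathcal U}(f)=O(1)$. However,*
$$M_{\mathrm{RNN}}(\mathrm{COPY})=O(\log n\log\log n),\quad M_{\mathrm{RNN}}(\mathrm{DYCK})=\tilde\Theta(\sqrt n),\quad M_{\mathrm{RNN}}(\mathrm{DISJ})=\tilde\Theta(n).$$

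A separation between the sizes of two models can thus exaggerate the separation between their sample complexities almost exponentially.

### 4.4 Sample efficiency gains of circuits over Turing machines are unbounded

PJD proved that $\tilde G_{\mathcal C\to\mathcal U}$ is bounded by a constant, and left open whether $G_{\mathcal C\to\mathcal U}$ is. The answer is no.

**Theorem 9.** *For all $0<\epsilon'\le\epsilon<1/2$, $\delta\in(0,1)$ and $d\ge1$,*
$$G^d_{\mathcal C\to\mathcal U}(\epsilon',\epsilon,\delta,n)=\Omega(\log n).$$
*There is an absolute constant $\kappa>0$ such that this gain is $\Theta(\log n)$ whenever $\epsilon'\le\kappa\epsilon^2$.*

The example has one dense feature among independent sparse ones, and the label is the dense feature. The smallest circuit identifies it from $O(1)$ samples. With a small multiple of $\log n$ samples, the shortest program still has error $1/2-o(1)$.

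### 4.5 Sample efficiency gains of one neuron over Turing machines are linear

**Theorem 10.**

*(a) Fix $\epsilon<1/2$ and $\delta<1$. For every large $n$ there is a halfspace $f\in H^n$ with*
$$M^{\epsilon,\delta}_{\mathcal T}(f)=O(n)\qquad\text{and}\qquad M^{\epsilon,\delta}_{\mathcal U}(f)=\Omega(n^2).$$

*(b) For every computable learning algorithm $\mathcal A$, and all $f$ and $P$,*
$$M_{\mathcal U}(f)=O\big(n\,M_{\mathcal A}(f)\big)\qquad\text{and}\qquad m^{\epsilon,\delta}_{\mathcal U}(f,P)=O\big(n\,m^{\kappa\epsilon^2,\delta}_{\mathcal A}(f,P)\big).$$

*Moreover, $\Gamma^d_{\mathcal T\to\mathcal U}(n)=\Theta(n)$ for every $d\ge3$.*

The universal machine can describe the neuron, but it finds a cheaper description by memorizing. In the lower bounds of Theorems 9 and 10 the memorizing programs run in polynomial time. These bounds therefore also hold under the large time limit that PJD place on $\mathcal U$.

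### 4.6 Is there a most sample-efficient interpreter?

If learners are compared problem by problem, there is none.

**Theorem 11.** *There are two polynomial-time interpreters $\varphi_0,\varphi_1$ such that, for every interpreter $\psi$, all $0<\epsilon'\le\epsilon<1/2$, $\delta\in(0,1/2)$ and $d\ge1$,*
$$\max_{b\in\mathcal B}\,G^d_{\varphi_b\to\psi}(\epsilon',\epsilon,\delta,n)=\Omega(n).$$

If learners are compared target by target, an optimal interpreter exists. By Theorem 10 it is not $\mathcal U$.

**Theorem 12.** *There is an interpreter $\mathcal V$ such that, for every computable learning algorithm $\mathcal A$ that halts on all datasets, $M_{\mathcal V}(f)=O(M_{\mathcal A}(f))$ for all $f$.*

The construction applies structural risk minimization, as in the nonuniform learning of Benedek and Itai (1994), to all computable classes.

### 4.7 When are distribution-free gains of polynomial-time Turing machines superlinear?

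PJD showed that if $\tilde G_{\mathcal U^c\to\mathcal C}$ exceeds $n^{1+\gamma}$, then circuit lower bounds for $\mathbf P$ follow. Theorem 6 turns this into an equivalence, and extends it to a ratio of true sample complexities. A probabilistic circuit here is a distribution on circuits with error at most $1/3$ on each input.

**Theorem 13.** *The following are equivalent.*

1. *For some $c,d$ and $\gamma>0$, $\tilde G^d_{\mathcal U^c\to\mathcal C}\notin O(n^{1+\gamma})$.*
2. *For some $c,d$ and $\gamma>0$, $\Gamma^d_{\mathcal U^c\to\mathcal C}\notin O(n^{1+\gamma})$.*
3. *For some $\tau>0$, some language in $\mathbf P$ has no probabilistic circuits of size $O(n^{1+\tau})$.*

The recently announced bounds of the form $n\log^\sigma n$ for $\mathbf P$ (Weis, 2026) do not reach the third statement.

## 5 Conclusion

In each of the four regular models, the data that MDL needs on a function is governed by the length of a randomized description. For the universal machine this identifies Occam's razor with private learning. It also shows that computational universality can cost samples, by a factor that is exactly linear in the input-size in the worst case.

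Three points are not settled here. The two sides of Theorem 6 differ by factors logarithmic in $1/\epsilon$. Our upper bounds on $G$ require $\epsilon'\le\kappa\epsilon^2$, although the lower bounds on $G$ and all the bounds on $\Gamma$ hold at equal accuracies. Finally, Theorem 13 is an equivalence and proves no circuit lower bound.

## References

- R. Bassily, S. Moran, I. Nachum, J. Shafer, A. Yehudayoff. Learners that use little information. *ALT*, 2018.
- A. Beimel, S. Kasiviswanathan, K. Nissim. Bounds on the sample complexity for private learning and private data release. *TCC*, 2010.
- A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of private learners. *ITCS*, 2013. arXiv:1402.2224.
- G. Benedek, A. Itai. Nonuniform learnability. *JCSS*, 1994.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *IPL*, 1987.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
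- R. Board, L. Pitt. On the necessity of Occam algorithms. *TCS*, 1992.
- B. Chazelle, J. Kilian, R. Rubinfeld, A. Tal. The Bloomier filter. *SODA*, 2004.
- A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.
- V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SICOMP*, 2015. arXiv:1402.6278.
- I. Harel, W. Hoza, G. Vardi, I. Evron, N. Srebro, D. Soudry. Provable tempered overfitting of minimal nets and typical nets. *NeurIPS*, 2024.
- B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.
- N. Lan, M. Geyer, E. Chemla, R. Katzir. Minimum description length recurrent neural networks. *TACL*, 2022.
- M. Li, J. Tromp, P. Vitányi. Sharpening Occam's razor. *IPL*, 2003.
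- R. Livni, S. Moran. A limitation of the PAC-Bayes framework. *NeurIPS*, 2020.
- O. Lupanov. A method of circuit synthesis. *Izvestiya VUZ, Radiofizika*, 1958.
- F. Magniez, C. Mathieu, A. Nayak. Recognizing well-parenthesized expressions in the streaming model. *STOC*, 2010. arXiv:0911.3291.
- N. Manoj, N. Srebro. Interpolation learning with minimum description length. arXiv:2302.07263, 2023.
- P. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.
- B. Pinon, R. Jungers, J.-C. Delvenne. PAC-learning gains of Turing machines over circuits and neural networks. arXiv:2103.12686, 2021.
- M. Rabin. Fingerprinting by random polynomials. Technical report, Harvard University, 1981.
- R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.
- D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory*, 1996.
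- D. Weis. The list-distinctness theorem behind $\omega=9/4$ implies superlinear Boolean circuit lower bounds. Research note, 2026.

## A Main proofs

### A.1 Proof of Theorem 6

We first isolate the repair step.

**Proposition 14.** *Let $\varphi$ be regular with overhead $\omega$. There are constants $K_1$ and $\kappa>0$ such that the following holds for all $\epsilon\in(0,1/2)$ and $\delta\in(0,1)$, with $\gamma=2\kappa\epsilon^2$.*

*(a) Let $E$ be the event that some code of length at most $\ell$ errs on at most $\gamma m$ of the $m$ samples. Then*
$$\Pr[E\text{ holds and the output has error}>\epsilon]\le2^{K_1(\ell+\omega)+1-\epsilon m/2}.$$

*(b) For all $f$ and $P$, $\ m^{\epsilon,\delta}_\varphi(f,P)=O\big(|f|_\varphi^{\kappa\epsilon^2,P}+\omega\big)$.*

*Proof.* (a) Let $g$ witness $E$. Let $A$ be the set of sampled points on which $g$ errs, and $B$ the set of the other sampled points. Then $|A||B|\le\gamma m^2$. By (R2), some $g'$ of length at most $K(\sqrt\gamma\,m+\omega)$ is 1 on $A$ and 0 on $B$.

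The function $g\oplus g'$ is consistent with the dataset. By (R1) its length is at most $K_1(\ell+\sqrt\gamma\,m+\omega)$, where $K_1\ge1$ depends only on $K$. Put $\kappa=1/(8K_1^2)$, so that $K_1\sqrt\gamma=\epsilon/2$. On $E$ the output has length at most $K_1(\ell+\omega)+\epsilon m/2$. Now apply (1).

(b) Fix a code of length $\ell=|f|_\varphi^{\gamma/2,P}$ and error at most $\gamma/2$. By Hoeffding's inequality it witnesses $E$ except with probability $e^{-\gamma^2m/2}$. This probability and the bound in (a) are both at most $\delta/2$ for all $m$ above a constant multiple of $\ell+\omega$. ∎

In Theorems 9 and 10, $\kappa$ is the constant of this proposition for $\mathcal U$.

**Upper bound.** Write $R=R_\varphi(f)$, which is finite by (R2). Take the majority of $r=O(\log(1/\gamma))$ independent codes drawn from a distribution attaining $R$. By Hoeffding's inequality it errs with probability at most $\gamma$ on each input. By (R1) it has length at most $\ell=Kr(R+r)$.

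On any dataset, this random hypothesis makes at most $\gamma m$ mistakes in expectation. So $E$ always holds. By Proposition 14(a), the failure probability is at most $\delta$ for every $P$ and every
$$m\ge\frac2\epsilon\Big(K_1(\ell+\omega)+1+\log\frac1\delta\Big).$$
Since $r=O(\log(1/\epsilon))$, this is the stated bound.

**Lower bound.** By (2) there is a distribution $Q$ under which every code shorter than $R$ has error greater than $1/3$. We dilute it as in Ehrenfeucht et al. (1989). Let $P$ draw from $Q$ with probability $3\epsilon$, and return $0^n$ otherwise. Every code shorter than $R$ has error greater than $\epsilon$ under $P$.

Take $m=M_\varphi^{\epsilon,\delta}(f)$ samples. By Markov's inequality, with probability at least $1/2$ they contain at most $1+6\epsilon m$ distinct points. In that case (R2) bounds the length of the output by $K(1+6\epsilon m+\omega)$. With probability at least $3/4$ the output has error at most $\epsilon$, and hence length at least $R$. The two events intersect, so
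$$R\le K(1+6\epsilon m+\omega).\qquad∎$$

**Remark (the overhead is needed for circuits).** Let $f$ be the OR of all the variables. A probabilistic circuit for $f$ reads each variable with probability at least $1/3$, so $R_{\mathcal C}(f)=\Omega(n\log n)$. We show that $M_{\mathcal C}(f)=O(n)$.

If the dataset has only one label, the output has at most three nodes. Otherwise the dataset contains $0^n$, and the set $V$ of variables read by a consistent circuit meets every positive example. Such a circuit has at least $2|V|-1$ nodes, with equality only for a read-once AND/OR formula. The OR of $V$ is consistent and attains equality. So the output is such a formula on a smallest possible $V$. By minimality, each variable of $V$ is the only variable of $V$ set in some positive example. This forces the formula to be the OR of $V$. Only $2^{O(n)}$ outputs are therefore possible, and a union bound concludes.

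### A.2 Proof of Theorem 7

A set $D\subseteq H^n$ *represents* $F_n$ if, for all $f\in F_n$ and all $P$, some member of $D$ has error at most $1/4$. Let $\mathrm{DR}$ be the least value of $\log|D|$.

Beimel, Nissim and Stemmer (2013) prove that $\mathrm{Priv}(F_n)$ is within constant factors of a quantity $\mathrm{PR}$ with $\mathrm{PR}\le\mathrm{DR}=O(\mathrm{PR}+\log n)$. Feldman and Xiao (2015, Theorem 1.1) prove $\mathrm{DR}=\Theta(\mathrm{CC}^\to(F_n))$. By (R1), $R_{\mathcal U}^{1/4}=\Theta(R_{\mathcal U})$. In view of Theorem 6, it suffices to show that
$$\ell:=\max_{f\in F_n}R^{1/4}_{\mathcal U}(f)=\mathrm{DR}\pm O(1).$$

By (2), the programs of length at most $\ell$ represent $F_n$, so $\mathrm{DR}\le\ell+1$.

Conversely, whether $D$ represents $F_n$ is decided by one rational linear program for each $f\in F_n$. An interpreter can therefore compute from $n=|x|$ the first smallest representing set, and read its code as an index in that set. The invariance theorem and (2) give $\ell\le\mathrm{DR}+O(1)$. ∎

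### A.3 Proof of Theorem 8

Each function is computed by a fixed program, so $M_{\mathcal U}(f)=O(1)$ by (1).

For each function, $2^{\Omega(n)}$ first halves are pairwise distinguished by some second half. Take all first halves for COPY and DISJ, and all words of opening brackets for DYCK. An exact network thus has $\Omega(n)$ state bits. A shift register or a stack gives a cell with $O(n)$ nodes. Hence $|f|_{\mathrm{RNN}}=\Theta(n\log n)$.

By Theorem 6 it remains to estimate $R_{\mathrm{RNN}}$. A distribution on cells with at most $s$ nodes is a public-coin one-pass algorithm with at most $s$ bits of memory.

*COPY.* Draw a uniform irreducible polynomial $p$ over $\mathbb F_2$ of degree $\lceil\log(6n)\rceil$. A counter and two shift registers compute the remainders of the two halves modulo $p$ and compare them, with $O(\log n)$ nodes. By (3) in Appendix B.2, the error is at most $1/3$. So $R_{\mathrm{RNN}}=O(\log n\log\log n)$.

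*DYCK.* Magniez, Mathieu and Nayak (2010, Theorem 1) give a bounded-error one-pass algorithm with $O(\sqrt n\log n)$ bits of memory and polylogarithmic time per letter. Its only random choice is a field element drawn at the start. Once that element is fixed, each step is simulated by a circuit with $\tilde O(\sqrt n)$ nodes, and so is the processing of a letter. They also prove that $\tilde\Omega(\sqrt n)$ bits of memory are necessary with two-sided error (Theorem 4 and Corollary 1). That proof is for public-coin communication protocols, so it applies to distributions on cells. Hence $R_{\mathrm{RNN}}=\tilde\Theta(\sqrt n)$.

*DISJ.* Bounded-error protocols for disjointness need $\Omega(n)$ bits (Kalyanasundaram and Schnitger, 1992). Sending the state after the first half is such a protocol. Hence $\Omega(n)\le R_{\mathrm{RNN}}\le|f|_{\mathrm{RNN}}$. ∎

### A.4 Proof of Theorem 9

Let $\rho=n^{-1/2}$. Under $P_i$ the coordinates are independent, $x_i$ is uniform, and every other coordinate is 1 with probability $\rho$. The target is $f(x)=x_i$, so $|f|_{\mathcal C}=O(\log n)$. The index $i$ is chosen below.

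**Circuits learn from a constant number of samples.** The smallest circuits are the single variables, so the output is a consistent variable. Once $m$ exceeds a constant depending on $\delta$, the dataset has at least three positive examples with probability at least $1-\delta/2$. Given this, the probability that another variable is consistent is at most $n\rho^3=n^{-1/2}$. For large $n$ the output is exactly $f$ with probability at least $1-\delta$.

**Short programs are inaccurate.** For $g\in H^n$ let
$$\Delta_i(g)=\mathbb E\big[g(x^{i\to1})-g(x^{i\to0})\big],$$
where all coordinates of $x$ are independent and equal to 1 with probability $\rho$, and $x^{i\to b}$ is $x$ with coordinate $i$ set to $b$. The error of $g$ on the problem $(x_i,P_i)$ is $(1-\Delta_i(g))/2$.

The functions $\chi_i=(x_i-\rho)/\sqrt{\rho(1-\rho)}$ are orthonormal, and $\mathbb E[g\chi_i]=\sqrt{\rho(1-\rho)}\,\Delta_i(g)$. Bessel's inequality gives
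$$\sum_i\Delta_i(g)^2\le\frac1{\rho(1-\rho)}\le2\sqrt n.$$
Sum this over the at most $2n^{1/4}$ programs of length at most $\frac14\log n$. Some index $i$ then satisfies $\sum_g\Delta_i(g)^2\le4n^{-1/4}$. Fix this $i$. Every such program has error at least $1/2-n^{-1/8}$.

**A short program fits the data.** Let $m=\lfloor\alpha\log n\rfloor$. Define $\pi:\mathcal B^n\to\mathcal B^m$ by letting its $k$-th bit be the parity of the $x_j$ with $j\equiv k\pmod m$. Under $P_i$ these bits are independent, and each has bias at most $(1-2\rho)^{\lfloor n/m\rfloor}=o(1)$. The $m$ sampled points thus have distinct images, except with probability at most $m^2(2/3)^m=o(1)$.

In that case, (R2) at input-size $m$ gives a program of length $O(m)$ that labels the images correctly. Composing it with $\pi$ gives a consistent program of length $O(m)$, with a constant independent of $\alpha$. For small $\alpha$ this length is at most $\frac14\log n$. So with probability $1-o(1)$ the output of $\mathit{MDL}^{\mathcal U}$ has error at least $1/2-n^{-1/8}>\epsilon$. This proves the lower bound.

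**Upper bound.** Let $(f,P)$ be any problem and $m=m_{\mathcal C}^{\epsilon',\delta}(f,P)$. On some dataset of size $m$, the output of $\mathit{MDL}^{\mathcal C}$ has error at most $\epsilon'$.

Its length is $O(m\log n)$. For $m\ge n$ this follows from (R2). For $m<n$, a decision tree with at most $m$ leaves fits the data and converts to a circuit with $O(m)$ nodes. The invariance theorem gives $|f|_{\mathcal U}^{\epsilon',P}=O(m\log n)$, and Proposition 14(b) concludes. ∎

### A.5 Proof of Theorem 10

(a) The hard distribution comes from the one-way communication bound for comparing integers (Miltersen et al., 1998). Feldman and Xiao (2015) used the same kind of argument for private learning of halfspaces.

Let $r=\lfloor n/2\rfloor$. Write an input as $(a,u)\in\mathcal B^r\times\mathcal B^r$, ignoring a possible last bit. Read strings in $\mathcal B^r$ as integers, most significant bit first. For $\theta_1,\dots,\theta_r\in\mathcal B^r$ put
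$$f_\theta(a,u)=1\iff\sum_ja_j\theta_j-u\ge0.$$
This is one neuron of $\mathcal T$, of length $(n+1)^2\le n^3$. So $\mathit{MDL}^{\mathcal T}$ always returns a consistent halfspace. Halfspaces have VC-dimension $n+1$, which gives $M^{\epsilon,\delta}_{\mathcal T}(f_\theta)=O(n)$.

Let $P_\theta$ be uniform on the $r^2$ points
$$x_{j,i}=(e_j,\ \theta_{j,1}\cdots\theta_{j,i-1}\,1\,0\cdots0),\qquad1\le i,j\le r,$$
where $e_j$ is the $j$-th unit vector. Then $f_\theta(x_{j,i})=\theta_{j,i}$.

Fix a function $g$ and draw the bits of $\theta$ uniformly, in order. The value $g(x_{j,i})$ is determined before $\theta_{j,i}$ is drawn. The number of mistakes of $g$ is therefore binomial with parameters $r^2$ and $1/2$. With $\eta=1/2-\epsilon$, the probability that $g$ has error at most $\epsilon$ is at most $e^{-2\eta^2r^2}$.

By a union bound, for large $n$ there is a $\theta$ for which every code of length at most $\eta^2r^2$ has error greater than $\epsilon$. By (R2), the output of $\mathit{MDL}^{\mathcal U}$ on any $m$ samples has length at most $K(m+\log n)$. It therefore fails with certainty when $m\le\eta^2r^2/K-\log n$.

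(b) The output of $\mathcal A$ on $m$ samples is described by those samples. Its $\mathcal U$-length is thus at most $m(n+1)+O(1)$.

For $m=M_{\mathcal A}(f)$, every $P$ admits such an output with error at most $1/4$. So $R_{\mathcal U}(f)=O(mn)$ by (2), and Theorem 6 gives the first bound. For $m=m_{\mathcal A}^{\kappa\epsilon^2,\delta}(f,P)$ we get $|f|_{\mathcal U}^{\kappa\epsilon^2,P}=O(mn)$, and Proposition 14(b) gives the second.

Finally, $\mathit{MDL}^{\mathcal T}$ is computable and $|f_\theta|_{\mathcal T}\le n^3$. So (a) and (b) give $\Gamma^d_{\mathcal T\to\mathcal U}=\Theta(n)$ for $d\ge3$. ∎

### A.6 Proof of Theorem 11

Let $r=n-1$. For $w\in\mathcal B^r$ and $j\le r$, consider the points $t_w=1w$ and $a_j=0e_j$. For $b\in\mathcal B$ define
$$f_{w,b}(a_j)=w_j,\qquad f_{w,b}(t_w)=b,\qquad f_{w,b}=1-b\text{ elsewhere}.$$
The codes of $\varphi_b$ are the strings $w\in\mathcal B^r$, with $\varphi_b(w,\cdot)=f_{w,b}$.

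Choose $\lambda>0$ with $(1-\lambda)^2(1/2-\lambda)>\epsilon$. Let $P_w$ give mass $\lambda$ to $t_w$ and spread the rest uniformly on the $a_j$. Once $t_w$ has been sampled, $w$ is the only consistent code of $\varphi_b$. So $m^{\epsilon',\delta}_{\varphi_b}(f_{w,b},P_w)=O(1)$.

Now draw $w$ and $b$ uniformly, and then a dataset $S$ of size $\lfloor\lambda r\rfloor$. Let $S'$ be $S$ without its occurrences of $t_w$, and let $g$ be the output of $\mathit{MDL}^\psi$ on $S'$. If there is no such output, the rule also fails on $S$. Otherwise we make two observations.

Given $S'$, the bits $w_j$ at the unsampled indices are independent and uniform. There are at least $(1-\lambda)r$ of them. With probability $1-o(1)$, $g$ errs on at least a fraction $1/2-\lambda$ of the corresponding points. Its error then exceeds $\epsilon$, whatever $b$ is.

Given $(w,S')$, the bit $b$ is still uniform. With probability $1/2$ we have $g(t_w)=b$. The first code consistent with $S'$ is then consistent with $S$, so $g$ is also the output on $S$.

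The average failure probability is at least $1/2-o(1)>\delta$. Some pair $(w,b)$ therefore has $m_\psi^{\epsilon,\delta}(f_{w,b},P_w)>\lfloor\lambda r\rfloor$. ∎

### A.7 Proof of Theorem 12

At input-size $n$, a code of *level* $k\ge1$ has $k+2^n$ bits. The first $k$ bits are a self-delimiting program followed by padding, and the rest is a truth table. The interpreter $\mathcal V$ runs the program on $(n,k)$. If it outputs a subset of $H^n$ that has VC-dimension at most $k$ and contains the table, then $\mathcal V$ evaluates the table. Otherwise $\mathcal V$ is undefined.

The functions of level at most $k$ form a union of at most $2^{k+1}$ classes of VC-dimension at most $k$. If they shatter $D\ge k$ points, Sauer's lemma gives $2^D\le2^{k+1}(eD/k)^k$, so $D=O(k)$. Hence $M_{\mathcal V}(f)=O(k)$ whenever $f$ has a code of level $k$.

Given $\mathcal A$, let $F_{n,k}$ be the set of $f\in H^n$ with the following property. For every set $T$ of $k$ points, $\mathcal A$ has expected error at most $7/16$ on the uniform distribution over $T$ after $\lfloor k/10\rfloor$ samples. One fixed program, of length $k_0$, computes $F_{n,k}$ from $(n,k)$.

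This class shatters no set $T$ of $k$ points. Indeed, the expected error averaged over all labelings of $T$ is at least $\frac12\cdot\frac9{10}>\frac7{16}$.

Take $k=\max(k_0,10M_{\mathcal A}(f))$. With $\lfloor k/10\rfloor$ samples, the expected error of $\mathcal A$ on $f$ is at most $\frac14+\frac34\cdot\frac14=\frac7{16}$ under every distribution. So $f\in F_{n,k}$, and $f$ has a code of level $k$. ∎

### A.8 Proof of Theorem 13

**1 implies 2** because $\tilde G=O(\Gamma)$.

**3 implies 1.** Let $L$ be the language and $L_n$ its restriction to length $n$. For a suitable $c$ we have $|L_n|_{\mathcal U^c}=O(1)$ for all large $n$. Theorem 6 gives $M_{\mathcal C}(L_n)\ge\Omega(R_{\mathcal C}(L_n))-O(n\log n)$, which is not $O(n^{1+\tau})$.

**2 implies 3.** Suppose that 3 fails, and fix $c$, $d$ and $\tau>0$. Let $|f|_{\mathcal U^c}\le n^d$ and $m=M_{\mathcal U^c}(f)$. Let $\ell\le n^d$ be the largest length of an output of $\mathit{MDL}^{\mathcal U^c}$ on $m$ samples of $f$. By (2), $R^{1/4}_{\mathcal U^c}(f)\le\ell$.

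We claim that $\ell=O(mn\log n)$. A lookup table for the dataset has length $O(mn)$ and is simulated in $O(mn\log(mn))$ steps. If this fits in the time limit $n^c$, the claim follows. Otherwise $n^c=O(mn\log n)$. The claim follows again, because $\mathcal U^c$ reads only $O(n^c)$ bits of a code, and so $\ell=O(n^c)$.

The language $\{\langle h,x\rangle:\mathcal U^c(h,x)=1\}$ is in $\mathbf P$. Since 3 fails for every exponent, on $N$-bit inputs it has probabilistic circuits of description length $O(N^{1+\tau})$. By (R1) we may take their error to be $1/12$.

Draw $h$ from a distribution attaining $R^{1/4}_{\mathcal U^c}(f)$. Then draw such a circuit for the corresponding input length and hardwire $h$. The result errs with probability at most $1/4+1/12=1/3$ on each $x$. Thus
$$R_{\mathcal C}(f)=O\big((\ell+n)^{1+\tau}\big)=O\big(m\,n^{1+d\tau}\log n\big).$$
Theorem 6 gives $\Gamma^d_{\mathcal U^c\to\mathcal C}=O(n^{1+d\tau}\log n)$. As $\tau$ is arbitrary, 2 fails. ∎

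## B Regularity of the interpreters

### B.1 A separating circuit

We use two published results. Every function of $t$ bits has a circuit of size $O(2^t/t)$ (Lupanov, 1958). There is a $\beta>0$ such that, for every $w$, some error-correcting code with $w$ message bits and relative distance at least $\beta$ has an encoding circuit of size $O(w)$ (Spielman, 1996). The construction below is a cascade of filters in the style of Chazelle et al. (2004).

**Proposition 15.** *Let $A,B\subseteq\mathcal B^w$ be disjoint and let $N=\max(2,|A||B|)$. Some circuit with $O(w+\sqrt N/\log N)$ nodes is 1 on $A$ and 0 on $B$.*

*Proof.* If one set is empty, use a constant. Otherwise encode the input and keep $v$ random coordinates of the codeword. A given pair in $A\times B$ agrees on them with probability at most $(1-\beta)^v$. So some choice of $v=O(\log N)$ coordinates maps $A$ and $B$ to disjoint sets $A_0,B_0\subseteq\mathbb F_2^v$.

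Suppose that $N_j=|A_j||B_j|\ge1$, and put $t_j=\lceil\log(2\sqrt{N_j})\rceil$. A random linear map $\mathbb F_2^v\to\mathbb F_2^{t_j}$ identifies a given pair of distinct points with probability $2^{-t_j}$. Fix a map that identifies at most $\sqrt{N_j}/2$ pairs of $A_j\times B_j$.

Build a table indexed by $\mathbb F_2^{t_j}$. An entry is "pass" if it receives points of both sets, 0 if it receives points of $B_j$ only, and 1 otherwise. Let $A_{j+1}$ and $B_{j+1}$ be the points of $A_j$ and $B_j$ sent to "pass". Each such point belongs to an identified pair, so $N_{j+1}\le N_j/4$. The two sets become empty together, after $O(\log N)$ rounds.

The circuit returns the first entry other than "pass" that its input meets. This is correct on $A\cup B$. The encoder uses $O(w)$ nodes. The linear maps and the selection use $O(\log^3N)$ nodes. The $t_j$ are strictly decreasing, so the tables use
$$O\Big(\sum_{1\le t\le t_0}2^t/t\Big)=O(\sqrt N/\log N)$$
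nodes. ∎

### B.2 Proof of Proposition 5

For $\mathcal C$, RNN and CNN, a network with $s$ nodes has length $\Theta(s\log(s\nu))$, where $\nu=n$, $2$ and $\log n$ respectively.

**(R1).** Run the $r$ networks side by side and combine their outputs with $O(r)$ gates. If each has at most $s$ nodes, the result has length $O(rs\log(rs\nu))$. Since $s\log r\le s\log s+r$, this is $O(r(\ell+r))$. For $\mathcal U$, concatenate self-delimiting copies of the programs and apply the invariance theorem.

**Fingerprints.** Following Rabin (1981), read an $n$-bit string as a polynomial over $\mathbb F_2$, in either order of its bits. There are at least $2^w/(2w)$ irreducible polynomials of degree $w$. A nonzero polynomial of degree below $n$ is divisible by at most $n/w$ of them. For a uniform irreducible $p$ of degree $w$ and $x\ne y$, we get
$$\Pr_p[x\equiv y\bmod p]\le2n/2^w.\tag{3}$$

Let $A,B\subseteq\mathcal B^n$ be disjoint, $N=\max(2,|A||B|)$ and $w=\lceil\log(nN)\rceil+2$. By (3), reduction modulo some $p$ maps $A$ and $B$ to disjoint subsets of $\mathcal B^w$.

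**(R2).** For $u\ge\nu$, a network with $O(u+\sqrt N/\log N)$ nodes has length
$$O(u\log u+\sqrt N).\tag{4}$$
Every fixed power of $\log N$ is $O(\sqrt N)$. We treat the interpreters in turn.

*Circuits.* Apply Proposition 15 directly, and use (4) with $u=n$.

*Recurrent networks.* A shift register with $O(w)$ nodes computes the remainder modulo $p$ by Horner's rule. The cell also applies the circuit of Proposition 15 to its new state. With $u=w$, (4) gives $O(\log n\log\log n+\sqrt N)$.

*Convolutional networks.* Working in $\mathbb F_2[z]/(p)$, put
$$F_0[i]=x_i,\qquad F_{j+1}[i]=F_j[i]+z^{2^j}F_j[i+2^j],$$
with the input at positions $0,\dots,n-1$. Each step uses $w$ shifts and $O(w^2)$ gates. After $\lceil\log n\rceil$ steps, position 0 holds the remainder. Apply the circuit of Proposition 15 at every position. With $u=w^3$, (4) gives $O(\log^4n+\sqrt N)$.

*Turing machines.* Apply a second fingerprint to the $w$-bit remainders. This maps the two sets to disjoint sets of strings of length $w'=O(\log w+\log N)$. The program lists the two polynomials and the circuit of Proposition 15 on $w'$ inputs. By (4) and the invariance theorem, its length is
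$$O(w+w'\log w'+\sqrt N)=O(\log n+\sqrt N).$$
It runs in time polynomial in $n$ and $N$. ∎
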